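# Causal Discovery from Multiple Contexts and a Single Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized trial shows which treatments affect an outcome. Learning how they do so is usually taken to require measurements of the variables in between. We show that, for acyclic systems of discrete variables, combinations of interventions can replace these measurements. Suppose that only one variable is measured, and that the interventions are imperfect, with unknown targets and effects. If every variable has at most $2^r$ states and is the sole target of $r+1$ on/off interventions, then the outcome distributions generically determine the number of variables, their numbers of states, all intervention targets and the entire causal graph. They also determine the mechanisms up to an explicit recoding. No sparsity is needed, and $r$ interventions per variable do not suffice. When every intervention has one target, it is enough to combine logarithmically many at a time. For richer interventions we give a linear-algebraic test for direct causation between unmeasured variables that remains valid under latent confounding.

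**Keywords:** causal discovery, joint causal inference, latent variables, soft interventions, factorial experiments

## 1. Introduction

Causal discovery methods learn how variables influence one another from measurements of those variables. Consider a biologist who cannot take such measurements. She studies a pathway of genes, each either on or off, and can record only whether a cell survives. She has reagents that perturb the pathway and can apply them in combination. She does not know which gene a reagent acts on, what it does to that gene, or how many genes there are. Can she learn which gene regulates which?

Joint Causal Inference (JCI; Mooij et al., 2020) provides a language for this question. It describes the reagents by several *context variables*, whose targets are learned from data, and views causal discovery as an extension of the randomized controlled trial. It assumes that all system variables are measured in every context, and its authors list partial measurement as future work. Our biologist faces the extreme case. The conditional independences in her pooled data show only that each reagent affects survival.

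Existing guarantees for graphs on unmeasured variables mostly take one of two routes:

- (a) measuring the variables indirectly, through sufficiently informative proxies (Kivva et al., 2021; von Kügelgen et al., 2023);
- (b) setting known variables to known values (Angluin et al., 2009a,b).

In this paper we show that neither is necessary. **For binary variables, two unknown interventions per variable and a one-bit outcome generically identify the whole causal graph, whereas one intervention per variable does not.** Theorem 4 covers any finite number of states and allows further interventions with several targets. It also identifies the mechanisms. Theorem 7 shows that most combinations of interventions can be omitted. Theorem 3 reads off direct causes explicitly when the interventions are richer, even with latent confounders.

The key idea is that the outcome distribution is linear in each mechanism separately. The table of outcome distributions, indexed by the context variables, therefore inherits algebraic structure from the graph. We recover (i) the targets from the symmetries of the set of possible tables, (ii) the response to interventions that were never performed from its tangent spaces, and (iii) the graph and mechanisms from that response.

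Section 2 gives background and Section 3 states the assumptions. Section 4 presents the results and compares them with related work. Section 5 concludes. The main theorem is proved in Appendix A.

## 2. Background

### 2.1 Systems and Contexts

The system variables $X_1,\dots,X_n$ are numbered in a topological order of a directed acyclic graph $G$. The variable $X_i$ takes values in $\{0,\dots,k_i-1\}$, with $k_i\ge2$. We write $e_z$ for the point mass at $z$.

The context variables $C_1,\dots,C_q$ have finite domains containing $0$ and $1$. Each $C_a$ has a set $\tau(a)\subseteq\{1,\dots,n\}$ of direct targets. We take the context to be exogenous and randomized (JCI Assumptions 1 and 2). Without latent confounders,

$$
\mathbb P(X=x\mid C=c)=\prod_{i=1}^n K_i^c(x_i\mid x_{\mathrm{pa}(i)}),\tag{1}
$$

where the *mechanism* $K_i^c$ depends only on those $c_a$ with $i\in\tau(a)$. This dependence is otherwise unrestricted.

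### 2.2 Generic Properties

A property of a parameter is *generic* if it holds outside a proper algebraic subset. Such a subset has Lebesgue measure zero among the real parameters. Faithfulness is generic in this sense (Meek, 1995).

We use the following standard facts (Harris, 1992). Let $\mu$ be a polynomial map on a complex affine space, and let $V$ be the Zariski closure of its image.

- $V$ is irreducible, and its proper subvarieties have smaller dimension. The image of any nonempty Zariski-open set contains a dense Zariski-open subset of $V$.
- For generic $\theta$, the point $\mu(\theta)$ is nonsingular, and the tangent space of $V$ there is the image of $d\mu_\theta$.
- A maximal algebraically independent set of components of $\mu$ has $\dim V$ elements and gives local coordinates at generic points of $V$.

A polynomial matrix has its maximal rank generically. We can therefore verify a rank condition at one convenient parameter value.

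## 3. Joint Causal Inference with One Measured Variable

### 3.1 Modeling Assumptions

Only the context and the *outcome* $Y=X_n$ are measured. We call $T(c)=\mathbb P(Y=\cdot\mid C=c)$ the *table*.

**Assumption 1** ("Relevance"). *Every system variable is an ancestor of $Y$, and every context variable has a target.*

This loses nothing, because other variables do not affect the table.

A context variable is *exclusive* if it has exactly one target. The *levels* of $X_i$ are the joint values of the exclusive context variables that target it. They form a set $L_i$. Fix a bound $k$ on the number of states.

**Assumption 2** ("Enough levels"). *For all $i$, we have $k_i\le k$ and $|L_i|\ge2k$.*

For $k=2^r$, this holds with $r+1$ exclusive on/off interventions per variable. We do not assume that the exclusive context variables, or their grouping by target, are known.

A *structure* is a triple $\mathcal S=(G,(k_i),\tau)$, considered up to renumbering of the system variables. It is *admissible* if it satisfies both assumptions. Its parameter $\theta$ lists all its mechanisms.

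It is convenient to drop positivity. Let $A_i$ be the affine space of real or complex arrays $K_i(x_i\mid x_{\mathrm{pa}(i)})$ that sum to one over $x_i$. Let $A_i^0$ consist of the arrays that sum to zero. The *response map*

$$
\Phi(K_1,\dots,K_n)(y)=\sum_{x:\,x_n=y}\ \prod_i K_i(x_i\mid x_{\mathrm{pa}(i)})
$$

is linear in each argument, and $T(c)=\Phi(K_1^c,\dots,K_n^c)$. We write $T=\mu(\theta)$ and let $V(\mathcal S)$ be the Zariski closure of the image of $\mu$. The *dimension* of $\mathcal S$ is $\dim V(\mathcal S)$.

### 3.2 Recoding Unmeasured Variables

The states of an unmeasured variable can be renamed without changing the table. We now describe the full ambiguity. Call $j$ *branching* if it has at least two children. For $j<n$, let $\mathrm{co}(j)$ be the set of parents of $j$ that are also parents of every child of $j$. All its members are branching.

**Definition 1.** *A recoding assigns to each $j<n$, and each value $x'_{\mathrm{co}(j)}$, an invertible $k_j\times k_j$ matrix $R_j$ with unit row sums. This matrix must be a permutation matrix if $j$ is branching, and we put $R_n=I$. The recoding maps mechanisms $K$ to the mechanisms $K'$ defined by*

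$$
K_l'(\cdot\mid x'_{\mathrm{pa}(l)})\,R_l=\sum_{x_{\mathrm{pa}(l)}}\ \prod_{j\in\mathrm{pa}(l)}R_j(x_j',x_j)\ K_l(\cdot\mid x_{\mathrm{pa}(l)}).\tag{2}
$$

The permutations relabel the branching variables one after another, and so define a bijection of their joint states.

**Lemma 2.** *Up to this bijection, a recoding preserves the joint distribution of $Y$ and the branching variables. The same holds after perfect interventions on branching variables $j$ with $\mathrm{co}(j)=\emptyset$.*

*Proof.* Fix the branching variables, which fixes all the matrices $R_j$, and substitute (2) into $\prod_lK_l'$. If $j$ has one child, then $x_j'$ occurs once in $R_j^{-1}$ and once in $R_j$, so summing over it cancels the two. For the second claim, (2) maps a constant point mass at such a $j$ to the relabeled point mass. ∎

## 4. Causal Discovery from a Single Outcome

### 4.1 Reading Off Direct Causes

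We begin with a setting that allows an explicit test. In this subsection, each system variable has one exclusive context variable with domain $L_i$, and there are no other context variables.

Latent confounders are allowed here. Each mechanism may depend on a subset of finitely many finite-valued exogenous variables, which have any joint distribution and are independent of the context. These count as arguments of the arrays in $A_i$, and $\Phi$ averages over them. In place of Assumption 2 we assume that the levels are *spanning*: the mechanisms $K_i^u$, $u\in L_i$, affinely span $A_i$. This holds generically if $|L_i|>\dim A_i$.

For $j\ne l$, let $T_{uv}$ be the table at level $u$ of $j$ and level $v$ of $l$, viewed as a vector indexed by the remaining levels and by $y$. Define the *effects* $\Delta_{uv}=T_{uv}-T_{u0}$ and the *interactions* $\Delta_{uv}-\Delta_{0v}$. We say that

- $j$ **masks** $l$ if there are weights $\lambda_u$ summing to one, possibly negative, with $\sum_u\lambda_u\Delta_{uv}=0$ for all $v$;
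- $j$ **absorbs** $l$ if every effect $\Delta_{0v}$ lies in the linear span of all the interactions.

Both relations are decided by solving linear equations in the table.

**Theorem 3.** *Suppose that Assumption 1 holds and the levels are spanning. Then:*

1. *$j$ masks $l$ if and only if every directed path from $l$ to $n$ contains $j$;*
2. *$j\to l$ is an edge of $G$ if and only if $j$ absorbs $l$ but does not mask it.*

*Proof.* By multilinearity and spanning, a linear relation that holds at all remaining levels holds for all remaining mechanisms. Thus $j$ masks $l$ exactly when some $K_j\in A_j$ makes $\Phi$ independent of $K_l$. Likewise, $j$ absorbs $l$ exactly when each $\Phi(K_j^0,\delta,\cdot)$ with $\delta\in A_l^0$ is a sum of terms $\Phi(\delta',\delta'',\cdot)$ with $\delta'\in A_j^0$ and $\delta''\in A_l^0$.

If every directed path from $l$ to $n$ contains $j$, take $K_j$ to be a constant point mass. Then $l$ is no longer an ancestor of $n$, and $K_l$ sums out of $\Phi$. So $j$ masks $l$.

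Otherwise, choose such a path avoiding $j$. Let each node after $l$ on the path output $1$ if its predecessor equals $1$, and $0$ otherwise. Make all nodes off the path, except $j$, constant. Changing $K_l$ from $e_0$ to $e_1$ now changes $\Phi(1)$ from $0$ to $1$, whatever $K_j$ is. So $j$ does not mask $l$. If moreover $j\notin\mathrm{pa}(l)$, then $\Phi(1)$ does not depend on $K_j$ for any $K_l$. All interactions vanish at this setting while an effect does not, so $j$ does not absorb $l$.

Finally, let $j\to l$. By acyclicity and part 1, $j$ does not mask $l$. Given $\delta\in A_l^0$, put

$$
\delta_z'=K_j^0(z\mid\cdot)\,(e_z-e_{z+1}),\qquad \delta_z''=\mathbb 1[x_j=z]\,\delta,
$$

with $z+1$ taken modulo $k_j$. These belong to $A_j^0$ and $A_l^0$ respectively, and $K_j^0\delta=\sum_z\delta_z'\delta_z''$ pointwise. Hence $j$ absorbs $l$. ∎

### 4.2 Identifiability with Few Interventions and Unknown Targets

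Spanning requires a number of levels that is exponential in the number of parents. Theorem 3 also needs the interventions to be grouped by target. Our main result removes both requirements for model (1).

**Theorem 4.** *Fix $k$ and the domains of $C$ and $Y$. Every admissible structure $\mathcal S$ has a proper algebraic subset $N(\mathcal S)$ of parameters such that the following holds. If $\theta\notin N(\mathcal S)$ and $\theta'\notin N(\mathcal S')$ induce the same $\mathbb P(Y\mid C)$, then:*

1. *$\mathcal S=\mathcal S'$: the number of variables, their numbers of states, the graph and all target sets agree;*
2. *for each value of the non-exclusive context variables, a single recoding maps $K^c$ to $K'^c$ in all contexts $c$ with that value.*

*Proof.* See Appendix A. ∎

By Lemma 2, the table therefore determines the joint distribution of $Y$ and the unmeasured branching variables, up to relabeling. The same lemma shows that recodings cannot be detected.

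Excluding $N(\mathcal S)$ plays the role of faithfulness. Some such condition is needed, because a model with the single variable $Y$ fits every table, just as a complete graph fits every distribution. Genericity of the competing model can be replaced by parsimony.

**Corollary 5.** *Let $\theta\notin N(\mathcal S)$. Every other admissible structure that reproduces $\mu(\theta)$, with any parameter, has strictly larger dimension. Consequently, $\mathcal S$ can be estimated consistently from i.i.d. samples of $(C,Y)$ in which every context has positive probability.*

*Proof.* The set $N(\mathcal S)$ is chosen in Appendix A.5 so that $\mu(\theta)\in V(\mathcal S')$ implies $V(\mathcal S)\subseteq V(\mathcal S')$. If these varieties were equal, the two structures would share a table generated by non-exceptional complex parameters. Theorem 4, which we prove over $\mathbb C$, would then give $\mathcal S=\mathcal S'$.

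Given $m$ samples, select a structure of least dimension whose variety is within $m^{-1/3}$ of the empirical table. There are finitely many admissible structures. Almost surely, for large $m$, the qualifying varieties are exactly those that contain $\mu(\theta)$. ∎

The theorem also applies when several variables are measured, but never together.

**Corollary 6.** *Suppose that Assumption 2 holds and every system variable is an ancestor of some measured variable. Then the univariate distributions $\mathbb P(X_i\mid C)$ of the measured variables determine the structure, in the sense of Theorem 4.*

*Proof.* Generically, the table of a measured variable depends on exactly those context variables that target one of its ancestors. Apply Theorem 4 to these ancestors. Match nodes across the resulting subgraphs by the sets of context variables that target them. These sets are distinct for distinct nodes by Assumption 2, and every edge occurs in some subgraph. ∎

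### 4.3 Reducing the Number of Contexts

The full table has exponentially many entries, but few of them are needed. In this subsection we consider only structures whose $q$ context variables are binary and exclusive. A *design* is a set of contexts.

**Theorem 7.** *Let $\mathcal S$ be admissible of dimension $D$. There is a design $\mathcal D_0$ of at most $(q+1)D$ contexts, each with at most $1+\log_2D$ active interventions, with the following property. For every design $\mathcal D\supseteq\mathcal D_0$, Theorem 4 holds for $\mathcal S$ and every $\mathcal S'$ when the tables are only assumed to agree on $\mathcal D$. The exceptional sets may depend on $\mathcal D$.*

For binary variables with two interventions each and at most $d$ parents, $D\le2^{d+2}n$. The design $\mathcal D_0$ then has $O(2^dn^2)$ contexts. It depends on $\mathcal S$, but the design of all combinations of at most $d+3+\log_2n$ interventions always contains it.

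*Proof.* Interpolate the mechanisms and the table by polynomials in $c\in\mathbb C^q$ that are affine in each $c_a$. The identity $T(c)=\Phi(K^c)$ persists, because each $c_a$ enters only one mechanism. Translations $c\mapsto c+s$ therefore act on parameters and preserve $V=V(\mathcal S)$.

For $c\in\{0,1\}^q$, let $t_{c,y}=\partial^cT(0)(y)$, a polynomial in $\theta$. These are linear coordinates for the table. Order the pairs $(c,y)$ first by $\sum_a2^ac_a$ and then by $y$. Call a pair *essential* if $t_{c,y}$ is transcendental over the field generated by its predecessors. There are $D$ essential pairs.

Translation in direction $a$ induces a derivation. It sends $t_{c,y}$ to $t_{c+e_a,y}$ if $c_a=0$, and to zero otherwise. If $(c,y)$ is inessential and $c_a=0$, apply this derivation to the minimal polynomial of $t_{c,y}$ over its predecessors. This expresses $t_{c+e_a,y}$ rationally in its own predecessors, so $(c+e_a,y)$ is inessential too.

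The set $\mathcal E$ of contexts that occur in essential pairs is thus closed under switching interventions off. Since $|\mathcal E|\le D$, its members have at most $\log_2D$ active interventions. The essential $t_{c,y}$ are linear functions of $T|_{\mathcal E}$ and form local coordinates at generic points. So a tangent vector at such a point that vanishes on $\mathcal E$ is zero. Let $\mathcal D_0$ consist of $\mathcal E$ and all contexts obtained from it by switching on one more intervention.

Let $\rho$ denote restriction to $\mathcal D$, and let $W$ be the closure of $\rho(V)$. Suppose that generic parameters give tables $T,T'$ with $\rho T=\rho T'$. Genericity of $\theta'$ and $\rho T'\in W$ imply $\rho(V(\mathcal S'))\subseteq W$. Genericity of $\theta$ makes $\rho:V\to W$ a local isomorphism of manifolds at $T$. For small $s$ there is hence an analytic family $\gamma_s\in V$ with

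$$
\gamma_0=T,\qquad \rho\gamma_s=\rho\big(T'(\cdot+s)\big).
$$

The vectors $\partial\gamma_s/\partial s_a$ and $\partial\gamma_s/\partial c_a$ are both tangent to $V$ at $\gamma_s$. On $\mathcal E$ both equal $\partial_aT'(\cdot+s)$, because a derivative in $c_a$ at a context in $\mathcal E$ is a difference of two values in $\mathcal D_0$. The two vectors are therefore equal, which gives $\gamma_s=T(\cdot+s)$. Evaluating at $c=0$ yields $T(s)=T'(s)$ for small $s$. So $T=T'$, and Theorem 4 applies. ∎

### 4.4 Necessity of the Assumptions

The number $r+1$ of on/off interventions per variable is optimal.

**Proposition 8.** *Give each of $n\ge3$ variables $2^r$ states and $r$ exclusive binary context variables. Any two graphs that contain all edges $i\to n$ induce a common table, with parameters outside any prescribed null sets.*

*Proof.* If the levels of each $i<n$ are the $2^r$ point masses, the table is a rearrangement of the mechanisms of $Y$. For nearby mechanisms of the unmeasured variables, the table is therefore an invertible affine function of the mechanisms of $Y$. This function takes uniform mechanisms to the uniform table. By Fubini's theorem, we can fix positive mechanisms for the unmeasured variables so that almost all mechanisms of $Y$ avoid the null set. For either graph, almost every table near the uniform one then arises from a non-exceptional parameter. ∎

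Nor can variables that no intervention targets be allowed in arbitrary positions.

**Example 9.** Take binary variables with $X_1\to M\to X_2$, all three being parents of $Y$. Let $M$ have a fixed positive mechanism $p(m\mid x_1)$, and suppose $K_Y^c(1\mid x_1,m,x_2)<1/2$ throughout. Replace $p$ by a fair coin and multiply $K_Y^c(1\mid x_1,m,x_2)$ by $2p(m\mid x_1)$. The table is unchanged, but $X_1$ no longer causes $X_2$. On an open set of parameters, an untargeted mediator thus hides even an ancestral relation.

### 4.5 Related Work

Table 1 summarizes the settings closest to ours.

| Approach | Measured | Interventions | Recovered |
|---|---|---|---|
| Mooij et al. (2020); Jaber et al. (2020) | All variables in the graph | Soft, unknown targets | Equivalence class |
| von Kügelgen et al. (2023); Varıcı et al. (2024) | Invertible image of all variables | Two perfect ones per variable | Variables and graph |
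| Kivva et al. (2021); Lee and Gu (2025) | Proxies of the latent variables | None | Latent equivalence class |
| Angluin et al. (2009a,b) | One output | Known targets and effects | Behaviorally equivalent circuit |
| Theorem 4 | One variable | Soft, unknown targets and effects | Variables, targets, graph and mechanisms |

*Table 1: What different approaches measure and recover.*

**Partially measured systems.** Methods for overlapping sets of variables (Hyttinen et al., 2012; Triantafillou and Tsamardinos, 2015) relate variables that are measured in some data set. Nested effects models (Markowetz et al., 2005) infer a transitively closed hidden graph from many reporters. Xu et al. (2024) test whether two perturbations act on separate latent variables.

**Single outcomes.** The closest formal model is that of Angluin et al. (2009a,b), whose learner injects chosen values or functions into known wires. They obtain efficient algorithms for shallow circuits. In our setting, the wires and the meaning of the interventions must themselves be inferred. The path construction in Theorem 3 adapts their test paths. Masking is a linear version of epistasis, which geneticists use to order pathways (Avery and Wasserman, 1992; Battle et al., 2010). Psychologists similarly infer processing trees from factorial experiments (Schweickert and Chen, 2008). These approaches assume particular architectures or forms of interaction. We know of no earlier identifiability theorem for general graphs from one outcome under unknown interventions.

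**Techniques.** The multilinearity of $\Phi$ underlies the network polynomial of Darwiche (2003). Recodings resemble the gauge transformations of injective tensor networks (Molnar et al., 2018), although the normalization of mechanisms prevents injectivity here. Recovering hidden structure from a Lie algebra of symmetries follows Kayal (2012). The downward-closure argument in Theorem 7 adapts the cone-closed bases of Forbes et al. (2018).

## 5. Conclusions and Discussion

We have shown that a factorial trial with one outcome generically determines the discrete causal system behind it, provided that each variable receives one more bit of exclusive interventional variation than the largest variable has bits of state. The information lies in the interactions between context variables. This gives a further reason to keep context variables separate, as JCI does.

The results concern identifiability and consistency. We prove no bound on sample size, and the effects of variables far from the outcome can be very small. Theorem 4 does not come with an efficient algorithm. Latent confounders are covered only for spanning levels, where we recover the directed edges. Feedback, continuous variables, and numbers of levels strictly between $k$ and $2k$ remain open.

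## Appendix A. Proof of Theorem 4

We work over $\mathbb C$. In Sections A.1 and A.2, all context variables are exclusive, so a context is a tuple of levels. There we assume only $|L_i|\ge2k-1$, which leaves one level spare for later use.

### A.1 Generic Rank Conditions

For $0\le l<n$, let $\mathrm{out}(l)$ be the set of nodes $j\le l$ with a child greater than $l$. Define

$$
B_l(x_{\le l})(y)=\sum_{x_{>l}:\,x_n=y}\ \prod_{i>l}K_i(x_i\mid x_{\mathrm{pa}(i)}),
$$

which depends on $x_{\le l}$ only through $x_{\mathrm{out}(l)}$. Put $\mathrm{out}(n)=\{n\}$ and $B_n(x)(y)=\mathbb 1[x_n=y]$.

**Lemma 10.** *For $l<n$ and any $\{0,1\}$-valued functions $g_j$, some mechanisms $K_{>l}$ give $B_l(x)(1)=\prod_{j\in\mathrm{out}(l)}g_j(x_j)$. Hence the components of $B_l$, as $K_{>l}$ varies, span all functions of $x_{\mathrm{out}(l)}$. Moreover, $\Phi$ has a nonzero difference in each argument and a nonzero mixed difference in each pair of arguments.*

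*Proof.* Let each node of $\mathrm{out}(l)\cup\{l+1,\dots,n-1\}$ send a bit to one child greater than $l$. A node $j\le l$ sends $g_j(x_j)$. A node greater than $l$ takes as its value the product of the bits it receives, with empty product $1$, and sends that value. All these routes end at $n$, which proves the first claim.

For $l=0$, this construction gives $Y=1$. Replacing any nonempty set of mechanisms by $e_0$ gives $Y=0$. The last claim follows. ∎

Fix $l$ and write $x=x_{<l}$. Let $K(x)$ be the matrix with rows $K_l^u(\cdot\mid x)$, $u\in L_l$. Let $B(x)$ be the matrix of values of $B_l$, with rows indexed by $x_l$ and columns indexed by $y$ and the levels of the later variables.

A *generator* is a square matrix with zero row sums. A generator $\xi_j$ of size $k_j$ acts on functions of $x$ by

$$
(\xi_jH)(x)=\sum_z\xi_j(x_j,z)\,H(x^{j\to z}),
$$

where $x^{j\to z}$ has its $j$th coordinate replaced by $z$. For a set $J$, we write $\xi_J=\sum_{j\in J}\xi_j$.

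**Lemma 11.** *Generically, the following hold for every $l$.*

*(a) The measures $\prod_{i<l}K_i^{u_i}$ span all measures on $x$, and $K(x)$ and $B(x)$ have rank $k_l$. This remains true using any $k$ levels of each variable. In particular, if $\delta\in A_l^0$ and $\Phi(\delta,\cdot)$ vanishes at all combinations of $k$ levels of each other variable, then $\delta=0$.*

*(b) Let $J\subseteq\mathrm{pa}(l)\cap\mathrm{out}(l)$ and fix the coordinates of $x$ outside $J$. Suppose that for every $x_J$ there are matrices $M,M'$ with $\xi_J(KB)(x)=MB(x)+K(x)M'$. Then all the generators $\xi_j$, $j\in J$, vanish.*

*(c) Let $J\subseteq\mathrm{pa}(l)$ and fix the coordinates of $x$ outside $J$. If a matrix $\eta$ satisfies $(\xi_JK)(x)=K(x)\eta$ for every $x_J$, then $\eta$ and all the $\xi_j$ vanish.*

*Proof.* Each statement is a maximal-rank condition. For (b), this uses that the space of matrices $MB(x)+K(x)M'$ has constant dimension wherever $K(x)$ and $B(x)$ have rank $k_l$. We exhibit a suitable parameter for each statement.

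(a) Use all the point masses as levels of each $i\le l$. For $l<n$ and $v=1,\dots,k_l-1$, use one level of every later variable to realize $\mathbb 1[x_l=v]$ by Lemma 10. Summing columns over $y$ gives the constant function. Thus $K^-K(x)=I$ and $B(x)B^-=I$ for some matrices $K^-,B^-$ that do not depend on $x$.

For the other two parts, define $z^0,\dots,z^{k-1}$ by $z_j^h=\min(h,k_j-1)$ for $j\in J$.

(b) There is nothing to prove if $J=\emptyset$, so let $l<n$. Keep the levels used in (a). Let one further row of $K(x)$ be $e_0+t(x_J)(e_1-e_0)$, with $t$ injective. Use $k$ further levels of the later variables to realize the columns $\mathbb 1[x_l=1,\ x_J=z^h]$. This takes at most $2k-1$ levels per variable. Put

$$
\begin{aligned}
\Gamma(x)&=\xi_J(KB)-(\xi_JK)B-K(\xi_JB)\\
&=\sum_{j\in J}\sum_z\xi_j(x_j,z)\,\big[K(x^{j\to z})-K(x)\big]\big[B(x^{j\to z})-B(x)\big].
\end{aligned}
$$

The hypothesis gives $(I-KK^-)\Gamma(I-B^-B)=0$. Since $K^-\Gamma=0$ and $\Gamma B^-=0$, we get $\Gamma=0$.

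Let $x_J$ differ from $z^h$ exactly in coordinate $j$. The entry of $\Gamma(x)$ in the further row and in column $h$ is $\xi_j(x_j,z_j^h)\,(t(z^h)-t(x_J))$. So every off-diagonal entry of $\xi_j$ vanishes, and $\xi_j=0$.

(c) Give $K(x)$ the constant rows $e_z$ for $z\ne1$, and the $k$ rows $e_0+\mathbb 1[x_J=z^h](e_1-e_0)$. The constant rows force $e_z\eta=0$ for $z\ne1$. If $x_J$ differs from $z^h$ exactly in coordinate $j$, row $h$ gives $\xi_j(x_j,z_j^h)(e_1-e_0)=e_0\eta=0$. So all $\xi_j$ vanish. Taking $x_J=z^h$ then gives $e_1\eta=0$. ∎

### A.2 Infinitesimal Identifiability

Let $S_l$ be the set of nodes whose only child is $l$. Choose a generator $\xi_j(x_{\mathrm{co}(j)})$ for each node with exactly one child, and put $\xi_j=0$ for the other nodes. The corresponding *infinitesimal recoding* is the parameter variation

$$
\dot K_l^u=K_l^u\xi_l-\xi_{S_l}K_l^u\qquad\text{for all }l\text{ and }u\in L_l.\tag{3}
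$$

The two terms that contain a given $\xi_j$ cancel in the derivative of $\Phi$. So (3) lies in the kernel of $d\mu$, however many levels there are.

**Lemma 12.** *For generic $\theta$, every variation in the kernel of $d\mu_\theta$ is an infinitesimal recoding.*

*Proof.* Let $F_l$ be the set of nodes $j<l$ with no child smaller than $l$. We prove the following by induction on $l$. After subtracting an infinitesimal recoding, $\dot K_i^u=0$ for all $i<l$ outside $F_l$, and $\dot K_j^u=K_j^u\xi_j$ for $j\in F_l$, with generators $\xi_j(x_{\mathrm{pa}(j)})$ that do not depend on $u$. This is vacuous for $l=1$.

Assume the claim for $l$. No node of $F_l$ is a parent of a node smaller than $l$. By the spanning property in Lemma 11(a), the equation $d\mu_\theta(\dot\theta)=0$ therefore becomes

$$
\xi_{F_l}(KB)+\dot KB+K\dot B=0\qquad\text{for all }x=x_{<l}.
$$

Split $F_l$ into $S=S_l$, the set $J$ of its other members that are parents of $l$, and the remainder $O$. The matrix $B$ does not depend on $x_S$, and $K$ does not depend on $x_O$. Hence

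$$
\xi_J(KB)+(\dot K+\xi_SK)B+K(\dot B+\xi_OB)=0.
$$

We have $J\subseteq\mathrm{out}(l)$, and the generators do not depend on $x_{F_l}$. Lemma 11(b) gives $\xi_j=0$ for $j\in J$. Since $K$ and $B$ have rank $k_l$, there is then a unique matrix $\eta(x)$ with

$$
\dot K+\xi_SK=K\eta,\qquad \eta B=-\dot B-\xi_OB.\tag{4}
$$

The first equation shows that $\eta$ is a generator. The second shows that it does not depend on $x_S$.

Subtract the first equation at two values of the coordinates outside $\mathrm{pa}(l)$. By Lemma 11(c), $\eta$ and the $\xi_j$ with $j\in S$ do not depend on those coordinates. Each such $\xi_j$ thus depends only on $x_{\mathrm{co}(j)}$. Subtracting the infinitesimal recoding that they define leaves $\dot K_j^u=0$ for $j\in S$ and $\dot K=K\eta$. As $F_{l+1}=O\cup\{l\}$, this is the claim for $l+1$.

For $l=n$ we have $B=I$, $\dot B=0$ and $O=\emptyset$. Then (4) gives $\eta=0$, and no variation remains. ∎

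**Lemma 13.** *Let all $|L_i|\ge2k$ and let $\theta$ be generic. Suppose that $\dot T=d\mu_\theta(\dot\theta)$ vanishes outside one level $u$ of a variable $i$, and also vanishes at $k$ levels of another variable. Then $\dot T=0$.*

*Proof.* Apply Lemma 12 with level $u$ removed, and subtract the resulting infinitesimal recoding at all levels. Only a variation $\delta$ of $K_i^u$ remains, so $\dot T=\Phi(\delta,\cdot)$ at level $u$. Lemma 11(a) gives $\delta=0$. ∎

### A.3 Recovering the Targets

We now allow any admissible structure. A *slice* is the set of contexts with a given value $f$ of the non-exclusive context variables. Sections A.1 and A.2 apply to each slice.

Call a linear operator $Z$ on tables *tangent* if the vector field $T\mapsto ZT$ preserves the ideal of $V(\mathcal S)$. This property depends only on the variety, and it is preserved by commutators. If $Z\mu(\theta)\in\operatorname{im}d\mu_\theta$ for all $\theta$, then $Z$ is tangent. Conversely, a tangent operator satisfies this inclusion for generic $\theta$. Define

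$$
(Z_aT)(c)=\mathbb 1[c_a=0]\,\big(T(c^{a\to1})-T(c)\big),\qquad(\Pi_bT)(c)=\mathbb 1[c_b=1]\,T(c).
$$

**Lemma 14.** *(a) $Z_a$ is tangent if and only if $C_a$ is exclusive. (b) If $\tau(a)=\{j\}$ and $b\ne a$, then $\Pi_bZ_a$ is tangent if and only if $j\in\tau(b)$.*

*Proof.* For both "if" statements, apply the operator to the map $c\mapsto K_j^c$, where $j$ is the target of $C_a$. This is a permitted parameter variation, and by multilinearity it induces the required variation of the table.

(a) Suppose that $Z_a$ is tangent and $C_a$ has targets $i\ne j$. Take slices $f,f'$ that differ only in $f_a=0$ and $f_a'=1$. For generic parameters, the difference $T^{f'}-T^f$ of the two slice tables lies in the tangent space of the slice model at $T^f$.

The mechanisms of $i$ and $j$ in slice $f'$ can be varied without changing any mechanism in slice $f$. Take a small mixed difference with respect to one level of each. The result lies in the same tangent space and is supported on one level of $i$ and one level of $j$. It vanishes by Lemma 13. By Lemma 10, a suitable mixed difference is generically nonzero, which is a contradiction.

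(b) Suppose that $\Pi_bZ_a$ is tangent and $j\notin\tau(b)$. For $w\in L_j$, obtain $\hat w$ by changing $c_a$ to $1$ if it equals $0$. On functions of $L_j$ we have $Z_a=H-I$, where $(HT)(w)=T(\hat w)$.

Choose $u\in L_j$ with $c_a=0$, and $v\notin\{u,\hat u\}$, so that $\hat v\ne\hat u$. The operator $M=e_u(e_v-e_u)^\top$ on functions of $L_j$ is tangent, being induced by $\dot K_j^u=K_j^v-K_j^u$. It commutes with $\Pi_b$, and $He_u=0$. Therefore

$$
[M,\Pi_bZ_a]=\Pi_b\,e_u(e_{\hat v}-e_{\hat u})^\top
$$

is tangent. For generic $\theta$, some variation $\dot\theta$ thus induces the table $\dot T$ that equals $\Phi(\delta,\cdot)$ when $c_b=1$ and $j$ is at level $u$, and vanishes otherwise. Here $\delta=K_j^{\hat v}-K_j^{\hat u}\ne0$, and $\dot T$ is generically nonzero by Lemma 10.

If $C_b$ is exclusive, $\dot T$ vanishes on at least half of the levels of its target. This contradicts Lemma 13, applied to each slice.

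Otherwise, take two slices that differ only in $c_b=0$ and $c_b=1$. By Lemma 12, $\dot\theta$ is an infinitesimal recoding on the first. On the second it is another infinitesimal recoding, plus the variation $\delta$ of $K_j^u$. The two slices share the mechanisms of $j$. So the differences $\xi$ between the two families of generators satisfy

$$
K_j^w\xi_j-\xi_{S_j}K_j^w=\mathbb 1[w=u]\,\delta\qquad(w\in L_j).
$$

Lemma 11(c), applied to the levels $w\ne u$, makes these differences vanish. Then $\delta=0$, a contradiction. ∎

### A.4 Recovering the Mechanisms from the Response Map

**Lemma 15.** *Let two systems on the same set of nodes satisfy Assumption 1. Suppose that affine bijections $\varphi_i:A_i\to A_i'$ satisfy*

$$
\Phi'(\varphi_1K_1,\dots,\varphi_nK_n)=\Phi(K_1,\dots,K_n)\qquad\text{for all }K.
$$

*Then $G=G'$, $k_i=k_i'$ for all $i$, and $(\varphi_i)$ is a recoding.*

*Proof.* Choose spanning levels in each $A_i$, and use their images in $A_i'$. The proof of Theorem 3 does not use positivity, so it gives $G=G'$. In particular, the measured node is the same, being the unique sink. Since $\dim A_i=(k_i-1)\prod_{j\in\mathrm{pa}(i)}k_j$, induction gives $k_i=k_i'$.

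Let $Q_j^z=\varphi_j^{-1}(e_z)$. We construct invertible matrices $R_j(x'_{\mathrm{pa}(j)})$ with unit row sums by induction. For given $x'$, write $w_j$ for row $x_j'$ of $R_j$. The induction hypothesis at $l$ is that

$$
\prod_{j<l}Q_j^{x_j'}(x_j\mid x_{\mathrm{pa}(j)})=\prod_{j<l}w_j(x_j)\qquad\text{for all }x,x',\tag{5}
$$

and that $R_j$ is a permutation matrix for every branching $j$ with a child smaller than $l$.

Fix $x'=x'_{<l}$, set $K_j=Q_j^{x_j'}$ for $j<l$, and write $K_i'=\varphi_iK_i$. Equality of the response maps gives

$$
\sum_zK_l'(z\mid x')\,B_l'(x',z)=\sum_x\prod_{j<l}w_j(x_j)\sum_zK_l(z\mid x)\,B_l(x,z).\tag{6}
$$

Take differences $\delta\in A_l^0$ in $K_l$, and view both sides as matrices with rows $\delta$ and columns $(K_{>l},y)$. The left side has rank at most $k_l-1$. Put $J=\mathrm{pa}(l)\cap\mathrm{out}(l)$. On the right, $\delta$ and $B_l$ share only the arguments $x_J$ and $z$, and by Lemma 10 the columns span all functions of these. Each point in the support of $\prod_{j\in J}w_j$ therefore contributes $k_l-1$ to the rank. So this support is a single point, and $R_j$ is a permutation matrix for $j\in J$. With the induction hypothesis, this covers every branching parent of $l$.

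Let $\alpha$ denote averaging over $x_{\mathrm{pa}(l)}$ with the weights $w_j$, and let $\beta$ denote averaging over $x_{\mathrm{out}(l)\setminus\{l\}}$. The right side of (6) now factors as $(\alpha K_l)(\beta B_l)$. Let $R_l$ have rows $\alpha Q_l^z$, which sum to one. Substituting $K_l=Q_l^z$ into (6) gives the first identity below. The second follows because $\beta B_l$, with columns $(K_{>l},y)$, has rank $k_l$:

$$
B_l'(x',\cdot)=R_l\,(\beta B_l),\qquad K_l'(\cdot\mid x')\,R_l=\alpha K_l.\tag{7}
$$

As $\alpha K_l$ ranges over all vectors with sum one, $R_l$ is invertible.

By (7), the subspace $\{\delta\in A_l^0:\alpha\delta=0\}$ consists of the changes of $K_l$ that leave $K_l'(\cdot\mid x')$ fixed. It therefore depends only on $x'_{\mathrm{pa}(l)}$. It also determines $\alpha$, whose weights sum to one. Hence $\alpha$, its marginals $w_j$ and the matrix $R_l$ depend only on $x'_{\mathrm{pa}(l)}$.

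The coordinates $x'_{S_l}$ enter neither $B_l'$ nor $\beta$. By (7), they do not enter $R_l$. As they vary, the weights of $\alpha$ on $x_{S_l}$ run through the rows of the invertible matrix $\bigotimes_{j\in S_l}R_j$, while the other parents keep fixed point masses. Since $\alpha Q_l^z$ stays constant, $Q_l^z(\cdot\mid x)$ equals row $z$ of $R_l$ wherever (5) is nonzero. This proves (5) for $l+1$.

For $l=n$, the first identity in (7) gives $R_n=I$. We have also shown that $R_j$ depends only on $x'_{\mathrm{pa}(l)}$ for each child $l$ of $j$, and hence only on $x'_{\mathrm{co}(j)}$. The second identity in (7) is (2). ∎

### A.5 Completing the Proof

There are finitely many admissible structures, since $n\le q$. Let $N(\mathcal S)$ contain the parameters at which any of the finitely many generic conditions used in this appendix fails. Include also $\mu^{-1}(V(\mathcal S'))$ for every $\mathcal S'$ with $V(\mathcal S)\not\subseteq V(\mathcal S')$. This defines a proper algebraic subset.

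Suppose that non-exceptional parameters $\theta,\theta'$ give the same table. Then $V(\mathcal S)=V(\mathcal S')$. By Lemma 14, the two structures have the same exclusive context variables and group them by target in the same way. This matches their system variables, and Lemma 14(b) shows that all target sets agree.

Fix a slice. Let $V$ be the common variety of its tables, and let $T\in V$ be the given table. Choose a spare level $u_i\in L_i$ for each $i$, and let $\rho$ restrict tables to the contexts that use no spare level. By genericity, $T$ is nonsingular and $\rho|_V$ has constant rank near $T$. The fiber

$$
\mathcal F=\{\tilde T\in V:\rho\tilde T=\rho T\}
$$

is therefore a manifold near $T$.

A tangent vector to $\mathcal F$ at $T$ has the form $d\mu_\theta(\dot\theta)$. By Lemma 12, $\dot\theta$ is an infinitesimal recoding on the non-spare levels. After subtracting that recoding at all levels, only the spare mechanisms vary. So varying the spare mechanisms alone is a submersion onto $\mathcal F$ at $\theta$, and its image contains a neighborhood of $T$ in $\mathcal F$. The same holds at $\theta'$.

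It follows that for every $K=(K_1,\dots,K_n)$ near the spare mechanisms of $\theta$, there is a $K'$ such that inserting $K$ and $K'$ at the spare levels gives equal tables. Let $\Psi_i(K_i)$ list the entries in which only $i$ is at its spare level, and define $\Psi_i'$ likewise. Then

$$
\Psi_i(K_i)=\Psi_i'(K_i')\quad\text{for all }i,\qquad \Phi(K)=\Phi'(K').
$$

The maps $\Psi_i$ and $\Psi_i'$ are affine, and they are injective by Lemma 11(a). The first equation is solvable for an open set of $K_i$, so $\Psi_i(A_i)\subseteq\Psi_i'(A_i')$. By symmetry these images are equal. Thus $\varphi_i=(\Psi_i')^{-1}\Psi_i$ is an affine bijection.

The identity $\Phi(K)=\Phi'(\varphi K)$ holds on an open set, and hence everywhere. Equality of the original tables gives $\varphi_i(K_i^u)=K_i'^u$ for every level $u$. Lemma 15 now yields both assertions of Theorem 4. If $\theta$ and $\theta'$ are real, then so are the maps $\varphi_i$ and the recoding. ∎
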